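\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,natbib}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bs}[1]{\boldsymbol{\mathcal #1}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\MOT}{\mathrm{MOT}}
\newcommand{\CP}{\mathrm{CPMOT}}
\newcommand{\TU}{\mathrm{TuckerMOT}}
\newcommand{\W}{\mathsf W}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Approximation Rates for\\ Low-Rank Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank transport tensors make Multimarginal Optimal Transport (MOT) compact to store, at the price of a larger transport cost. For $d$ marginals in dimension $m$ and a Lipschitz cost, the known bound on this excess at rank $r$ is of order $d\,r^{-1/(dm)}$. We determine its worst-case order, jointly in $r$ and $d$. It is $d\,r^{-1/m}$ for Tucker tensors. For CP tensors it is the same when $m\ge3$, and it is larger by a factor $\sqrt{\log\min(r,d)}$ when $m=2$ and $\sqrt{\min(r,d)}$ when $m=1$. Hence the rank needed for a given accuracy per marginal is bounded independently of the number of marginals. We extend these results to H\"older and semiconcave costs of any order $s\in(0,2]$, for which the rate in $r$ is $r^{-s/m}$. Upper and lower bounds match up to constants, except for a factor $\log\min(r,d)$ in the CP case at two values of $(s,m)$.
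\end{abstract}

\section{Introduction}

Wasserstein barycenters and models of strongly correlated electrons both lead to MOT, which couples $d$ probability measures at minimal cost. With $n$ atoms per measure, a coupling is a tensor with $n^d$ entries. Following the bipartite low-rank formulations of \citet{forrow} and \citet{scp}, \citet{source} restrict this tensor to have a nonnegative Tucker or CP decomposition. A CP tensor of rank $r$ has only $\mathcal O(rdn)$ parameters, so the benefit depends on how large $r$ must be for the restricted problem to approximate MOT.

A first line of work bounds this approximation error directly. For two marginals in dimension $m$ and a Lipschitz cost, \citet{sc} obtain the rate $r^{-1/(2m)}$, and $r^{-1/m}$ when a Monge map exists. They also state rates for powers of the Euclidean distance. \citet[Property 3.5]{source} extend their argument to $d$ marginals. For a cost that is $L$-Lipschitz in each variable, they obtain an error of order
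\begin{equation}\label{eq:old}
L\,d\,r^{-1/(dm)}
\end{equation}
for both decompositions. An error $\varepsilon Ld$ is then guaranteed only at a rank of order $\varepsilon^{-dm}$, which is again exponential in $d$. Their other bound (Property 3.4) is small only when $r$ is close to the CP rank of an optimal plan.

A second line of work builds structured approximate plans for other purposes. Block approximations \citep{cdps,cpt,np} and shadows \citep{en} give convergence rates for regularized transport. Their second-order versions assume bounded densities or a quantization rate for an optimal plan. Keeping only finitely many marginal constraints yields sparse solutions \citep{acel,nx}, with a number of atoms that grows linearly in $d$. \citet{cmn} relate particle discretizations to the uniform quantization of an optimal plan. To our knowledge, no earlier work determines how the error at a given rank depends on $d$.

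In this work, we replace \eqref{eq:old} by matching upper and lower bounds. No assumption is made on the marginals beyond a bounded support, and none on the optimal plan. Our contributions are the following.
\begin{itemize}
\item For costs of regularity $s\in(0,2]$, we show that the worst-case Tucker error has order $Ld\,r^{-s/m}$ (Theorem~\ref{thm:tucker}).
\item We determine the worst-case CP error (Theorem~\ref{thm:cp}, our main result). It has the order of the Tucker error when $m>2s$, and is larger by a factor $\min(r,d)^{s/m-1/2}$ when $m<2s$. We settle the critical case $m=2s$ for $s\le1$. For $(s,m)=(3/2,3)$ and $(2,4)$, a logarithmic gap remains.
\item We sharpen the entropy-number bound behind \eqref{eq:old} in every metric space (Property~\ref{ppt:metric}), and give the worst-case order for the pairwise squared Euclidean cost (Section~\ref{sec:pair}).
\end{itemize}

\section{Discrete Low-Rank Multimarginal Optimal Transport}

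\subsection{Transport tensors and notations}

Let $d\ge2$ and $\llbracket d\rrbracket=\{1,\dots,d\}$. Let $\mathbf a=(a^{(k)})_{k=1}^d$ be finitely supported probability measures on a space $\mathcal X$. We identify probability tensors with probability measures on $\prod_k\supp a^{(k)}$, and denote by $\Pi(\mathbf a)$ those with marginals $\mathbf a$. For a cost $\bs C:\mathcal X^d\to\bbR$,
\[
\MOT(\mathbf a,\bs C)=\min_{\bs T\in\Pi(\mathbf a)}\ps{\bs C}{\bs T}.
\]
The value $\CP_r(\mathbf a,\bs C)$ is the minimum of the same objective over the plans of nonnegative CP rank at most $r$, that is, over mixtures of at most $r$ product measures. For $\mathbf r=(r_1,\dots,r_d)$, the value $\TU_{\mathbf r}(\mathbf a,\bs C)$ is the minimum over the plans of the form
\[
\bs T=\sum_{t_1\le r_1,\dots,t_d\le r_d}\bs G_{t_1\dots t_d}\;P^{(1)}_{t_1}\otimes\cdots\otimes P^{(d)}_{t_d},
\]
where $\bs G$ is a probability tensor and the $P^{(k)}_t$ are probability measures. A diagonal core shows that $\MOT\le\TU_{(r,\dots,r)}\le\CP_r$.

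We write $\mu(f)=\int f\,d\mu$ and $|\cdot|$ for the Euclidean norm. We let $\W_s(\mu,\mu')$ be the minimum of $\bbE|X-X'|^s$ over the couplings of $\mu$ and $\mu'$, with no root taken.

\subsection{Regularity of the cost}

Except in Property~\ref{ppt:metric}, we take $\mathcal X=[0,1]^m$. For $0<s\le2$, we say that $\bs C\in\mathcal F_s(L)$ if for every $x\in\mathcal X^d$ there are vectors $p_1(x),\dots,p_d(x)\in\bbR^m$ of norm at most $L$, all zero when $s\le1$, such that
\begin{equation}\label{eq:class}
\bs C(y)\le\bs C(x)+\sum_{k=1}^d\ps{p_k(x)}{y_k-x_k}+L\sum_{k=1}^d|y_k-x_k|^s\qquad\text{for all }y\in\mathcal X^d.
\end{equation}
For $s\le1$, this is the class of costs that are $s$-H\"older in each variable with constant $L$. In particular, $\mathcal F_1(L)$ is the class in \eqref{eq:old}. For $s>1$, \eqref{eq:class} is a semiconcavity condition. For instance, $\mathcal F_2(L)$ contains the $C^2$ costs with $|\nabla_k\bs C|\le L$ and $\nabla^2\bs C\preceq2L\,I$. Each class is stable under finite minima.

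The worst-case errors are
\[
\mathcal E^{\rm T}(r,d)=\sup_{\mathbf a,\bs C}\big[\TU_{(r,\dots,r)}-\MOT\big](\mathbf a,\bs C),\qquad
\mathcal E^{\rm CP}(r,d)=\sup_{\mathbf a,\bs C}\big[\CP_r-\MOT\big](\mathbf a,\bs C),
\]
where $\bs C$ ranges over $\mathcal F_s(L)$ and the supports of the marginals have any finite size. The letters $c$ and $K$ denote positive constants that depend only on $(s,m)$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le KB$.

\section{Approximation Error of Low-Rank Transport Tensors}

All proofs are given in Appendix~\ref{app}.

\subsection{Tucker decomposition}

\begin{theorem}[Tucker approximation error]\label{thm:tucker}
Let $m\ge1$ and $0<s\le2$. For all $\mathbf a$, all $\mathbf r$ and all $\bs C\in\mathcal F_s(L)$,
\[
\TU_{\mathbf r}(\mathbf a,\bs C)-\MOT(\mathbf a,\bs C)\le KL\sum_{k=1}^dr_k^{-s/m}.
\]
Moreover, $\mathcal E^{\rm T}(r,d)\asymp Ld\,r^{-s/m}$ for all $r\ge1$ and $d\ge2$.
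\end{theorem}

For $s=2$, the lower bound is attained by a quadratic polynomial. More smoothness therefore cannot improve the worst-case rate $r^{-2/m}$.

\paragraph{Clustering with gradients.} For $s>1$, we cluster the support of an optimal plan, in mode $k$, according to the pair $(x_k,p_k(x))$. These pairs live in $\bbR^{2m}$, but optimality makes them nearly monotone. A scale-dependent version of the change of variables of \citet{minty} then covers them with $\mathcal O(h^{-m})$ cells at scale $h$. This needs no twist or nondegeneracy condition on the cost.

\subsection{CP decomposition}

\begin{theorem}[CP approximation error]\label{thm:cp}
Let $m\ge1$, $0<s\le2$, $r\ge1$, $d\ge2$, and put $\nu=\min(r,d)$. If $(s,m)\notin\{(3/2,3),(2,4)\}$, then
\[
\mathcal E^{\rm CP}(r,d)\asymp Ld\,r^{-s/m}\,\kappa(\nu),\qquad
\kappa(\nu)=\begin{cases}
1&\text{if }m>2s,\\
\nu^{\,s/m-1/2}&\text{if }m<2s,\\
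\sqrt{\log(2\nu)}&\text{if }(s,m)=(1,2),\\
\log(2\nu)&\text{if }(s,m)=(1/2,1).
\end{cases}
\]
In the two remaining cases, $cLd\,r^{-1/2}\le\mathcal E^{\rm CP}(r,d)\le KLd\,r^{-1/2}\log(2\nu)$.
\end{theorem}

For fixed $d$, the rate is thus $r^{-s/m}$ in every case. Taking $s=1$ gives the sharp form of \eqref{eq:old} in every dimension.

\begin{corollary}[Lipschitz cost]
Over the costs that are $L$-Lipschitz in each variable, $\mathcal E^{\rm T}(r,d)\asymp Ld\,r^{-1/m}$ and
\[
\mathcal E^{\rm CP}(r,d)\asymp Ld\times\begin{cases}
\sqrt{\min(r,d)}\,/\,r&\text{if }m=1,\\
\sqrt{\log(2\min(r,d))/r}&\text{if }m=2,\\
r^{-1/m}&\text{if }m\ge3.
\end{cases}
\]
\end{corollary}

For $m\ge3$, a CP rank of order $\varepsilon^{-m}$ therefore gives an error $\varepsilon Ld$ for any number of marginals. In this regime, a full Tucker core with $r^d$ entries improves the worst case by at most a constant factor.

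\paragraph{Exact and approximate marginals.} The upper bound selects $r$ weighted points from an optimal plan and then repairs each marginal separately. Half of the rank is used to match all $d$ marginals exactly down to the scale $(\nu/r)^{1/m}$. The other half controls the finer scales as well as a random sample would. When $r\le d$, the rates are the familiar ones for empirical measures, with the same threshold $m=2s$ \citep{fg}. When $r\gg d$ and $m\le2s$, they are better.

\paragraph{Lower bounds.} We duplicate the marginals and penalize the distance between the two copies. Since the copies are independent within each component, a cheap component must concentrate near one point. The problem then reduces to approximating $\lfloor d/2\rfloor$ measures with a single vector of weights having $r$ nonzero entries. Random configurations show that this cannot be done faster than stated. For $s=2$, the costs can be chosen with a Lipschitz gradient.

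\paragraph{Other decompositions.} The CP lower bounds use only that the unfolding of $\bs T$ along the first $\lfloor d/2\rfloor$ modes has nonnegative rank at most $r$. Theorem~\ref{thm:cp} therefore holds for every format that has this property and contains the tensors of nonnegative CP rank $r$. This includes nonnegative tensor trains with all ranks equal to $r$.

\subsection{General metric spaces}

For a subset $\mathcal W$ of a metric space, let $e_q(\mathcal W)$ be the infimum of the radii for which $q$ balls cover $\mathcal W$. The general form of \eqref{eq:old} in \citet{source} is $2dL\max_ke_q(\supp a^{(k)})$, where $q$ is the largest power of two not exceeding $r^{1/d}$. An elementary argument, close to that of \citet{nx}, removes the $d$-th root.

\begin{property}\label{ppt:metric}
Let $\mathcal X$ be a metric space and let $\bs C$ be $L$-Lipschitz in each variable. Then
\[
\TU_{\mathbf r}-\MOT\le2L\sum_{k=1}^de_{r_k}(\supp a^{(k)}),\qquad
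\CP_r-\MOT\le2L\sum_{k=1}^de_{\lceil r/d\rceil}(\supp a^{(k)}).
\]
\end{property}

Since $\lfloor r^{1/d}\rfloor\le\lceil r/d\rceil$, these bounds are never worse than the earlier one. On the cube, the second has order $Ld(\nu/r)^{1/m}$, so it does not decay while $r\le d$. Theorem~\ref{thm:cp} is stronger.

\section{The Pairwise Squared Euclidean Cost}\label{sec:pair}

The factor $\kappa$ is a worst case over costs, and a specific cost may avoid it. Consider $\bs C(x)=\sum_{k<l}|x_k-x_l|^2$, which belongs to $\mathcal F_2(Kd)$. For this cost, \citet{source} introduce the explicit problem
\[
\mathrm{eCPMOT}_r=d\,\inf_g\sum_{k=1}^d\W_2(a^{(k)},g),
\]
where $g$ ranges over the probability measures with at most $r$ atoms. Their Theorem 4.1 states that $\CP_r\le\mathrm{eCPMOT}_r$. Quantizing the barycenter gives the following.

\begin{property}\label{ppt:pair}
For this cost and all $\mathbf a$, we have $\mathrm{eCPMOT}_r-\MOT\le m\,d^2r^{-2/m}$. For every $r$ and $d$, there are marginals with $\TU_{(r,\dots,r)}-\MOT\ge\frac1{16}d(d-1)(2r)^{-2/m}$.
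\end{property}

The Tucker, CP and explicit CP problems thus all have worst-case error of order $d^2r^{-2/m}$ for this cost.

\section{Conclusion}

We determined the worst-case error of low-rank MOT as a function of the rank and of the number of marginals. The exponent of $r$ does not deteriorate with $d$, and the CP format loses against the Tucker format only when $m\le2s$. We did not close the logarithmic gap at $(s,m)=(3/2,3)$ and $(2,4)$. Our results concern optimal values, and they do not guarantee that a given solver reaches these values.

\appendix
\section{Proof details}\label{app}

The errors are homogeneous in $\bs C$. For the upper bounds of the two theorems we may therefore take $L=1$, and for the lower bounds it suffices to exhibit costs in $\mathcal F_s(K)$.

\subsection{Three lemmas for the upper bounds}

Fix an optimal plan $\bs T^\star$ and let $S$ be its support. For $x,x'\in S$, define
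\[
D_k(x,x')=2|x_k-x'_k|^s-\ps{p_k(x)-p_k(x')}{x_k-x'_k}.
\]
The first lemma adapts the shadow construction of \citet{en}. As in \citet{cpt} and \citet{np}, the error is measured through the duality gap.

\begin{lemma}\label{lem:shadow}
We have $D_k\ge0$ on $S\times S$. Let $\hat\pi$ be a probability measure on $S$, and let $\gamma_1,\dots,\gamma_d$ be couplings of $\hat\pi$ and $\bs T^\star$. Draw $X\sim\hat\pi$ and, conditionally on $X$, independent points $X^k\sim\gamma_k(\cdot\mid X)$. The law $\bs T$ of $Y=(X^1_1,\dots,X^d_d)$ belongs to $\Pi(\mathbf a)$, has nonnegative CP rank at most $|\supp\hat\pi|$, and satisfies
\[
\ps{\bs C}{\bs T}-\MOT\le\sum_{k=1}^d\gamma_k(D_k).
\]
\end{lemma}

\begin{proof}
Each $X^k$ has law $\bs T^\star$, so $Y_k\sim a^{(k)}$. The coordinates of $Y$ are independent given $X$, which bounds the rank.

Linear programming duality gives functions $\phi_k$ on $\supp a^{(k)}$ with $\sum_k\phi_k(x_k)\le\bs C(x)$ on the product of the supports, and with equality on $S$. Let $x,x'\in S$. Apply this inequality to the point obtained from $x'$ by replacing $x'_k$ with $x_k$, and use \eqref{eq:class} at $x'$. This gives
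\begin{equation}\label{eq:pot}
\phi_k(x_k)-\phi_k(x'_k)\le\ps{p_k(x')}{x_k-x'_k}+|x_k-x'_k|^s.
\end{equation}
Adding the same inequality with $x$ and $x'$ exchanged gives $D_k\ge0$. Next, \eqref{eq:class} at $X$ and then \eqref{eq:pot} with $(x,x')=(X,X^k)$ give
\[
\bs C(Y)-\sum_k\phi_k(Y_k)\le\sum_k\Big[\phi_k(X_k)-\phi_k(Y_k)+\ps{p_k(X)}{Y_k-X_k}+|Y_k-X_k|^s\Big]\le\sum_kD_k(X,X^k).
\]
We conclude by taking expectations, since $\sum_k\bbE\phi_k(Y_k)=\MOT$.
\end{proof}

\begin{lemma}\label{lem:part}
Let $q_0=1$ and $q_j=(5\cdot2^j)^m$ for $j\ge1$. For every $k$ and every $J\ge0$, there are partitions $\mathcal P_{k,0},\dots,\mathcal P_{k,J}$ of $S$, each refining the previous one, such that $|\mathcal P_{k,j}|\le q_j$ and $D_k(x,x')\le K2^{-js}$ whenever $x,x'$ lie in the same cell of $\mathcal P_{k,j}$.
\end{lemma}

\begin{proof}
Take $\mathcal P_{k,0}=\{S\}$, which is valid because $D_k\le K$. If $s\le1$, group the points according to the dyadic cube of side $2^{-j}$ containing $x_k$.

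Let now $s>1$, $1\le j\le J$ and $h=2^{-j}$. The vector $w(x)=3x_k-h^{2-s}p_k(x)$ lies in $[-1,4]^m$. Split this cube into $q_j$ cubes of side $h$, and group the points of $S$ according to the cube containing $w(x)$. For two points of one group, write $\Delta x$, $\Delta p$ and $\Delta w$ for the differences of $x_k$, $p_k$ and $w$. Then $|\Delta w|\le\sqrt m\,h$. If $|\Delta x|\ge h$, the inequality $D_k\ge0$ gives
\[
\ps{\Delta w}{\Delta x}\ge3|\Delta x|^2-2h^{2-s}|\Delta x|^s\ge|\Delta x|^2,
\]
so $|\Delta x|\le|\Delta w|$. In all cases, we obtain
\begin{equation}\label{eq:box}
|\Delta x|\le\sqrt m\,h,\qquad|\Delta p|\le h^{s-2}\big(|\Delta w|+3|\Delta x|\big)\le4\sqrt m\,h^{s-1}.
\end{equation}

To make the groups nested, let $\mathrm{rep}_j:S\to S$ send each point to a fixed representative of its group at level $j$. Put $\tau_j=\mathrm{rep}_j\circ\mathrm{rep}_{j+1}\circ\cdots\circ\mathrm{rep}_J$, and let $\mathcal P_{k,j}$ consist of the fibers of $\tau_j$. These partitions are nested and have at most $q_j$ cells. Summing \eqref{eq:box} over the levels $j,\dots,J$ shows that, within one cell, $|\Delta x|\le K2^{-j}$ and $|\Delta p|\le K2^{-j(s-1)}$. Hence $D_k\le K2^{-js}$ on that cell.
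\end{proof}

The third lemma is Maurey's sampling bound with additional exact constraints. It is a simple deterministic form of the rounding principle of \citet{bansal}, and we include a direct proof.

\begin{lemma}\label{lem:round}
Let $\pi$ be a probability measure on a finite set $S$. Let $\mathcal V$ be a space of real functions on $S$ that contains the constants and has dimension at most $n$. Let $v$ map $S$ into the unit ball of a Hilbert space. For every integer $\rho\ge1$, there is a probability measure $\hat\pi$ on $S$ with at most $\rho+2n$ atoms such that
\[
\hat\pi(f)=\pi(f)\quad\text{for all }f\in\mathcal V,\qquad\|\hat\pi(v)-\pi(v)\|^2\le2/\rho.
\]
\end{lemma}

\begin{proof}
Repeating points if needed, write $\pi=\rho^{-1}\sum_iw^0_i\delta_{x^i}$ as a finite sum with $0\le w^0_i\le1$. Let $w$ minimize
\[
\Psi(w)=\Big\|\sum_i(w_i-w_i^0)v(x^i)\Big\|^2+2\sum_iw_i(1-w_i)
\]
under the constraints $0\le w_i\le1$ and $\sum_i(w_i-w_i^0)f(x^i)=0$ for all $f\in\mathcal V$.

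Suppose that $n'>2n$ coordinates of $w$ lie in $(0,1)$. The directions $\theta$ supported on these coordinates and preserving the linear constraints form a space of dimension at least $n'-n>n'/2$. The positive semidefinite form $\|\sum_i\theta_iv(x^i)\|^2$ has trace at most $n'$ on $\bbR^{n'}$, and hence on this subspace. So it is smaller than $2$ at some unit direction $\theta$ of the subspace. The function $t\mapsto\Psi(w+t\theta)$ is then strictly concave, and $w+t\theta$ is feasible for small $|t|$. This contradicts minimality.

Since $\sum_iw_i=\rho$, at most $\rho$ coordinates equal $1$. Thus $\hat\pi=\rho^{-1}\sum_iw_i\delta_{x^i}$ has at most $\rho+2n$ atoms. Finally, $\rho^2\|\hat\pi(v)-\pi(v)\|^2\le\Psi(w)\le\Psi(w^0)\le2\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tucker}}\label{app:tucker}

$\bullet$ \textbf{Upper bound.} For each $k$, apply Lemma~\ref{lem:part} with the largest $J$ such that $q_J\le r_k$. Then $2^{-J}\le10\,r_k^{-1/m}$. Use Lemma~\ref{lem:shadow} with $\hat\pi=\bs T^\star$, taking for $\gamma_k(\cdot\mid x)$ the measure $\bs T^\star$ conditioned on the cell of $\mathcal P_{k,J}$ that contains $x$. The conditional law of $Y_k$ depends on $X$ only through this cell. So $\bs T$ is a Tucker tensor with ranks $\mathbf r$, whose core is the joint law of the $d$ cells. Its error is at most $K\sum_kr_k^{-s/m}$.

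$\bullet$ \textbf{Lower bound.} Let $n=\lceil(2r)^{1/m}\rceil\le2(2r)^{1/m}$, and let every marginal be uniform on the grid $\{0,1/n,\dots,1-1/n\}^m$. Suppose that $(Y,Z)$ couples two such marginals, with law $\sum_{t\le r}g_tP_t\otimes Q_t$. Choose a grid point $y^t$ with $\bbE_{Q_t}|y^t-Z|^s\le\bbE_{P_t\otimes Q_t}|Y-Z|^s$. With probability at least $1/2$, the point $Z$ differs from all of $y^1,\dots,y^r$. Therefore
\begin{equation}\label{eq:grid}
\bbE|Y-Z|^s\ge\tfrac12n^{-s}.
\end{equation}

Put $\ell=\lfloor d/2\rfloor$ and $\bs C(x)=\sum_{k\le\ell}|x_k-x_{\ell+k}|^s$. This cost belongs to $\mathcal F_s(K)$. Indeed, $|\cdot|^s$ is $s$-H\"older if $s\le1$, and has an $(s-1)$-H\"older gradient if $s>1$. The diagonal plan gives $\MOT=0$. Under a Tucker plan with ranks $(r,\dots,r)$, every pair of coordinates has a law that is a mixture of at most $r$ products. By \eqref{eq:grid}, the cost of the plan is at least $\ell n^{-s}/2\ge c\,d\,r^{-s/m}$. \qed

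The same lower bound holds for every plan whose unfolding along $\llbracket\ell\rrbracket$ has nonnegative rank at most $r$, because each pair $(x_k,x_{\ell+k})$ is again a mixture of at most $r$ products.

\subsection{Proof of Theorem~\ref{thm:cp}: upper bounds}

If $r\le3$, Lemma~\ref{lem:shadow} with a Dirac mass $\hat\pi$ gives an error at most $Kd$, which suffices. Let $r\ge4$ and $\rho=\lfloor r/2\rfloor$. We apply Lemma~\ref{lem:round} to $\pi=\bs T^\star$ with $\dim\mathcal V\le r/4$, so that $\hat\pi$ has at most $r$ atoms. Write $\Delta=\hat\pi-\bs T^\star$.

$\bullet$ \textbf{All cases except $(s,m)=(1,2)$.} Let $j_0\ge0$ be the largest integer with $1+d(q_{j_0}-1)\le r/4$. Then $2^{j_0m}\le r$, and maximality gives $dq_{j_0+1}>r/4$. Hence
\[
2^{j_0m}\ge c\max(1,r/d)=c\,r/\nu.
\]
Take the partitions of Lemma~\ref{lem:part} with $J=\lfloor m^{-1}\log_2r\rfloor\ge j_0$. Let $\mathcal V$ be spanned by the indicators of the cells of $\mathcal P_{1,j_0},\dots,\mathcal P_{d,j_0}$. Its dimension is at most $1+d(q_{j_0}-1)$. Put $b_j=2^{j(m/2-s)}$, $B=\sum_{j_0<j\le J}b_j$, and
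\[
v(x)=\Big(\sqrt{b_j/(dB)}\;\mathbf 1_A(x)\Big)_{k\le d,\ j_0<j\le J,\ A\in\mathcal P_{k,j}},
\]
with $v=0$ if $J=j_0$. Then $\|v(x)\|\le1$. Let $\hat\pi$ be given by Lemma~\ref{lem:round}, and let $\Delta_{k,j}$ be the vector $(\Delta(A))_{A\in\mathcal P_{k,j}}$. It vanishes for $j\le j_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_k\sum_{j_0<j\le J}b_j\|\Delta_{k,j}\|_2\le dB\,\|\Delta(v)\|\le dB\sqrt{2/\rho}.
\end{equation}

For $\gamma_k$ we use the usual multiscale coupling \citep{dss,fg}. Match as much mass as possible inside each cell of level $J$, then as much of the remainder as possible inside each cell of level $J-1$, and so on. After level $j$, the mass matched inside $A\in\mathcal P_{k,j}$ is $\min(\hat\pi(A),\bs T^\star(A))$. So the two points lie in different cells of level $j$ with probability at most $\frac12\|\Delta_{k,j}\|_1\le\sqrt{q_j}\,\|\Delta_{k,j}\|_2$. If $j$ is the smallest level that separates them, then $D_k\le K2^{-(j-1)s}$. If no level separates them, then $D_k\le K2^{-Js}$. Thus
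\[
\gamma_k(D_k)\le K2^{-Js}+K\sum_{j_0<j\le J}b_j\|\Delta_{k,j}\|_2 .
\]
Lemma~\ref{lem:shadow} and \eqref{eq:cs} give
\[
\CP_r-\MOT\le Kd\,\big(r^{-s/m}+B\,r^{-1/2}\big).
\]
It remains to bound $B$. If $m>2s$, then $B\le Kb_J\le Kr^{1/2-s/m}$. If $m<2s$, then $B\le Kb_{j_0}\le K(r/\nu)^{1/2-s/m}$. If $m=2s$, then $B=J-j_0\le K\log(2\nu)$. These are the stated bounds.

$\bullet$ \textbf{The case $(s,m)=(1,2)$.} We use Proposition 2 of \citet{bl}: for probability measures $\mu,\mu'$ on $[0,1]^2$ and $t>0$,
\begin{equation}\label{eq:bl}
\W_1(\mu,\mu')\le\Big(\sum_{\omega\in\mathbb Z^2\setminus\{0\}}\frac{e^{-2t|\omega|^2}}{|\omega|^2}\,\big|(\mu-\mu')(e^{i\ps\omega\cdot})\big|^2\Big)^{1/2}+4\sqrt t.
\end{equation}
Let $R\ge0$ be the largest integer with $1+d((2R+1)^2-1)\le r/4$. As before, $(R+1)^2\ge c\,r/\nu$. Let $\mathcal V$ be spanned by $\cos\ps\omega{x_k}$ and $\sin\ps\omega{x_k}$ for $k\le d$ and $\|\omega\|_\infty\le R$. Since $\omega$ and $-\omega$ give the same span, $\dim\mathcal V\le r/4$. With $b_\omega=|\omega|^{-2}e^{-2|\omega|^2/r}$, we have
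\[
B:=\sum_{\|\omega\|_\infty>R}b_\omega\le8\sum_{n>R}\frac{e^{-2n^2/r}}n\le K\log(2\nu).
\]
Apply Lemma~\ref{lem:round} with $v(x)=\big(\sqrt{b_\omega/(dB)}\,e^{i\ps\omega{x_k}}\big)_{k\le d,\,\|\omega\|_\infty>R}$, and let $\hat a^{(k)}$ be the marginals of $\hat\pi$. By \eqref{eq:bl} with $t=1/r$ and the Cauchy--Schwarz inequality,
\[
\sum_k\W_1(\hat a^{(k)},a^{(k)})\le d\sqrt B\,\|\Delta(v)\|+\frac{4d}{\sqrt r}\le Kd\sqrt{\frac{\log(2\nu)}r}.
\]
Here $D_k(x,x')=2|x_k-x'_k|$. An optimal coupling of $\hat a^{(k)}$ and $a^{(k)}$ lifts to a coupling $\gamma_k$ of $\hat\pi$ and $\bs T^\star$, by drawing the other coordinates from their conditional laws. Lemma~\ref{lem:shadow} concludes. \qed

\subsection{Proof of Theorem~\ref{thm:cp}: lower bounds}

Appendix~\ref{app:tucker} gives $\mathcal E^{\rm CP}\ge cLd\,r^{-s/m}$. This is the stated lower bound when $m>2s$ and in the two exceptional cases. It also suffices whenever $\nu$ is bounded by a constant depending on $(s,m)$. For the other cases, we start with a reduction. Recall that $\ell=\lfloor d/2\rfloor$.

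\begin{lemma}\label{lem:reduce}
Let $(u^\alpha)_{\alpha\in\mathcal A}$ be a finite family in $\mathcal X^\ell$. For a probability vector $\pi$ on $\mathcal A$, put $\pi^{(k)}=\sum_\alpha\pi(\alpha)\delta_{u^\alpha_k}$. Let $\pi_0$ be uniform on $\mathcal A$. There are marginals and a nonnegative cost $\bs C\in\mathcal F_s(K)$ with $\MOT=0$ and the following property. Every plan $\bs T$ whose unfolding along $\llbracket\ell\rrbracket$ has nonnegative rank at most $r$ satisfies
\[
\ps{\bs C}{\bs T}\ge\frac12\inf_{|\supp\hat\pi|\le r}\ \sum_{k=1}^\ell\W_s(\hat\pi^{(k)},\pi_0^{(k)}).
\]
If $s=2$, the cost can be chosen with a $K$-Lipschitz gradient.
\end{lemma}

\begin{proof}
Take $a^{(k)}=a^{(\ell+k)}=\pi_0^{(k)}$ for $k\le\ell$. If $d$ is odd, the last marginal is a Dirac mass that does not enter the cost, and we omit it. For $y,z\in\mathcal X^\ell$, put $\varrho(y,z)=\sum_k|y_k-z_k|^s$ and
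\[
\bs C(y,z)=\varrho(y,z)+\min_\alpha\varrho(y,u^\alpha).
\]
This is a finite minimum of costs in $\mathcal F_s(K)$, so it belongs to $\mathcal F_s(K)$. It vanishes at each $(u^\alpha,u^\alpha)$, so $\MOT=0$.

Write $\bs T=\sum_{t\le r}g_tP_t\otimes Q_t$, with probability measures $P_t,Q_t$ on $\mathcal X^\ell$. Choose $y^t$ with $\bbE_{Q_t}\bs C(y^t,Z)\le\bbE_{P_t\otimes Q_t}\bs C$, and let $\alpha_t$ minimize $\varrho(y^t,u^\alpha)$. As $s\le2$, every $z$ satisfies
\[
\varrho(u^{\alpha_t},z)\le2\varrho(u^{\alpha_t},y^t)+2\varrho(y^t,z)=2\,\bs C(y^t,z).
\]
Hence $\sum_tg_t\,\bbE_{Q_t}\varrho(u^{\alpha_t},Z)\le2\ps{\bs C}{\bs T}$. Let $\hat\pi=\sum_tg_t\delta_{\alpha_t}$. For each $k$, the measure $\sum_tg_t\,\delta_{u^{\alpha_t}}\otimes Q_t$ induces a coupling of $\hat\pi^{(k)}$ and $\pi_0^{(k)}$. This proves the inequality.

For $s=2$, we smooth $H(y)=\min_\alpha|y-u^\alpha|^2$ as in \citet{ll}. Put $G(y)=\sup_{y'\in\bbR^{m\ell}}[H(y')-2|y-y'|^2]$. Then $G\ge H$ and $G(u^\alpha)=0$, so replacing $H$ by $G$ in the cost preserves $\MOT=0$ and the inequality. The function $f(y)=|y|^2-H(y)$ is convex, with subgradients in $2\operatorname{conv}\{u^\alpha\}$. Completing the square gives $G(y)=2|y|^2-f_1(2y)$, where $f_1(w)=\inf_{y'}[f(y')+|y'-w|^2]$. The gradient of this Moreau envelope is $2$-Lipschitz and takes values in $2\operatorname{conv}\{u^\alpha\}$. So $\nabla G$ is $K$-Lipschitz and $|\nabla_kG|\le K$ on $\mathcal X^\ell$.
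\end{proof}

Both constructions below place copies of one configuration on a grid. Given an integer $1\le N\le r$, let
\[
n=\lceil(2r/N)^{1/m}\rceil,\qquad h=1/n\ge c\,(N/r)^{1/m},\qquad\mathcal Z=\{0,h,\dots,1-h\}^m .
\]
Then $M:=|\mathcal Z|\ge2r/N$. For points $\xi_{ki}\in[0,1]^m$ to be chosen, we apply Lemma~\ref{lem:reduce} to the family
\[
u_k^{(z,i)}=z+\tfrac h2\,\xi_{ki},\qquad z\in\mathcal Z.
\]
The index $i$ ranges over $\llbracket N\rrbracket$ in the first construction and over $\llbracket2N\rrbracket$ in the second. For $\hat\pi$ with at most $r$ atoms, we now write $\Delta=\pi_0-\hat\pi$.

\medskip
$\bullet$ \textbf{The case $m<2s$.} We may assume $\ell\ge64$. Take $N=\min(r,\lfloor\ell/64\rfloor)\asymp\nu$. We need signs $\sigma_{ki}\in\{\pm1\}$ such that
\begin{equation}\label{eq:kashin}
\frac1\ell\sum_{k=1}^\ell\Big|\sum_{i=1}^N\sigma_{ki}\theta_i\Big|\ge\frac{|\theta|}4\qquad\text{for all }\theta\in\bbR^N.
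\end{equation}
This is a weak form of the theorem of \citet{kashin}. Sign matrices play a similar role in the approximate Carath\'eodory lower bounds of \citet{mirrokni}. To prove \eqref{eq:kashin}, draw the signs independently and uniformly, and let $\sigma_k$ be the $k$-th row. For $|\theta|=1$, the variable $V=\ps{\sigma_k}\theta$ satisfies
\[
\bbE|V|\ge(\bbE V^2)^{3/2}(\bbE V^4)^{-1/2}\ge1/\sqrt3.
\]
Symmetrization and the contraction principle \citep{lt}, with independent uniform signs $\epsilon_k$, give
\[
\bbE\sup_{|\theta|=1}\Big[\bbE|\ps{\sigma_1}\theta|-\frac1\ell\sum_k|\ps{\sigma_k}\theta|\Big]\le2\,\bbE\Big|\frac1\ell\sum_k\epsilon_k\sigma_k\Big|\le2\sqrt{\frac N\ell}\le\frac14 .
\]
Since $1/\sqrt3-1/4>1/4$, some choice of signs satisfies \eqref{eq:kashin}.

Set $\xi_{ki}=(1,0,\dots,0)$ if $\sigma_{ki}=1$, and $\xi_{ki}=0$ otherwise. Both $\hat\pi^{(k)}$ and $\pi_0^{(k)}$ are carried by a common $h/2$-separated set. So $\W_s$ is at least $(h/2)^s$ times their total variation distance, and
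\[
\W_s(\hat\pi^{(k)},\pi_0^{(k)})\ge\frac{(h/2)^s}2\sum_z\Big(\Big|\sum_{i:\sigma_{ki}=1}\Delta(z,i)\Big|+\Big|\sum_{i:\sigma_{ki}=-1}\Delta(z,i)\Big|\Big)\ge\frac{(h/2)^s}2\sum_z\Big|\sum_i\sigma_{ki}\Delta(z,i)\Big|.
\]
The vector $\hat\pi$ vanishes on at least half of the $MN\ge2r$ indices, so $\|\Delta\|_1\ge1$. Summing over $k$ and using \eqref{eq:kashin}, we get
\[
\sum_k\W_s(\hat\pi^{(k)},\pi_0^{(k)})\ge\frac{\ell(h/2)^s}8\sum_z\|\Delta(z,\cdot)\|_2\ge\frac{\ell(h/2)^s}{8\sqrt N}\ge c\,d\,r^{-s/m}\nu^{s/m-1/2}.
\]
Lemma~\ref{lem:reduce} concludes this case.

\medskip
$\bullet$ \textbf{The cases $(s,m)=(1,2)$ and $(1/2,1)$.} Let $\lambda(N)=\sqrt{\log N}$ if $m=2$, and $\lambda(N)=\log N$ if $m=1$. Let $\mathcal B$ be the set of functions on $[0,1]^m$ with zero integral and $|f(x)-f(y)|\le|x-y|^s$. These functions are bounded by $2$. There is $c_0>0$ such that, for $N\ge2$ independent uniform points $\xi_i$,
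\begin{equation}\label{eq:akt}
\bbE\sup_{f\in\mathcal B}\frac1N\sum_{i=1}^Nf(\xi_i)>\eta:=c_0\frac{\lambda(N)}{\sqrt N}.
\end{equation}

For $m=2$, the theorem of \citet{akt} (see also \citealp[Eq.~(1)]{bl}) states that the empirical measures of two independent uniform samples of size $N$ satisfy $\bbE\W_1\ge c\sqrt{\log N/N}$. The triangle inequality and Kantorovich--Rubinstein duality give \eqref{eq:akt}.

For $m=1$, the estimate is classical and has a short proof. Let $\psi(x)=\sin(2\pi x)\mathbf 1_{[0,1]}(x)$. For any choice of signs, the function
\[
f(x)=\sum_{0\le j\le\log_2N}2^{-j/2}\sum_{b=0}^{2^j-1}\pm\psi(2^jx-b)
\]
has zero integral and satisfies $|f(x)-f(y)|\le\sum_j2^{-j/2}\min(2,2\pi2^j|x-y|)\le K|x-y|^{1/2}$. The centered variable $V=\sum_i\psi(2^j\xi_i-b)$ has variance $\beta=N2^{-j-1}\ge1/2$, and $\bbE V^4\le3\beta^2+\beta\le5\beta^2$. Hence $\bbE|V|\ge\sqrt{\beta/5}$. With the best signs, each level $j$ contributes at least $(10N)^{-1/2}$ to $\bbE[N^{-1}\sum_if(\xi_i)]$. This proves \eqref{eq:akt}.

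Since $\mathcal B$ is compact in the uniform norm, \eqref{eq:akt} still holds for some finite subset $\mathcal B'\subset\mathcal B$. Draw independent uniform points $\xi_{ki}$ for $k\le\ell$ and $i\le2N$. For $I\subset\llbracket2N\rrbracket$ with $|I|=N$, let $f_{k,I}$ be the first maximizer of $\sum_{i\in I}f(\xi_{ki})$ in a fixed ordering of $\mathcal B'$. Put
\[
F_I(i)=\frac1\ell\sum_{k=1}^\ell f_{k,I}(\xi_{ki}).
\]
The expectation of $N^{-1}\sum_{i\in I}F_I(i)$ is at least $\eta$. For $i\notin I$, the point $\xi_{ki}$ is independent of $f_{k,I}$, so $\bbE F_I(i)=0$. Altogether there are at most $4^N(N+1)$ such quantities, each an average of $\ell$ independent variables in $[-2,2]$. By Hoeffding's inequality, each deviates from its mean by more than $\eta/32$ with probability at most $2e^{-c\ell\eta^2}$. Since $\eta^2\ge c/N$, a union bound gives a constant $K_0$ with the following property. If $\ell\ge K_0N^2$, the points can be chosen so that, for every $I$,
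\begin{equation}\label{eq:F}
\frac1N\sum_{i\in I}F_I(i)\ge\frac\eta2,\qquad|F_I(i)|\le\frac\eta{32}\quad\text{for }i\notin I.
\end{equation}
Take $N=\min(r,\lfloor\sqrt{\ell/K_0}\rfloor)$. If $N<2$, then $\nu$ is bounded and there is nothing left to prove. Otherwise $\lambda(N)\ge c\,\kappa(\nu)$.

Call $z\in\mathcal Z$ \emph{good} if $\hat\pi$ has at most $N$ atoms of the form $(z,i)$. At most $r/N\le M/2$ sites are not good. For a good site, choose a set $I_z$ of $N$ indices $i$ with $\hat\pi(z,i)=0$. Define $\chi_k$ on the cubes $z+[0,h/2]^m$ by
\[
\chi_k(z+\tfrac h2\xi)=(h/2)^sf_{k,I_z}(\xi)\quad\text{if $z$ is good},\qquad\chi_k(z+\tfrac h2\xi)=0\quad\text{otherwise}.
\]
Distinct cubes are at distance at least $h/2$, and $|\chi_k|\le2(h/2)^s$. So $|\chi_k(x)-\chi_k(y)|\le4|x-y|^s$ on the union of the cubes, which gives $4\W_s(\hat\pi^{(k)},\pi_0^{(k)})\ge(\pi_0^{(k)}-\hat\pi^{(k)})(\chi_k)$. We have $\Delta(z,i)=1/(2NM)$ for $i\in I_z$, and $\|\Delta\|_1\le2$. Averaging over $k$ and using \eqref{eq:F}, we get
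\[
\frac4\ell\sum_k\W_s(\hat\pi^{(k)},\pi_0^{(k)})\ge(h/2)^s\sum_{z\text{ good}}\sum_{i=1}^{2N}\Delta(z,i)F_{I_z}(i)\ge(h/2)^s\Big(\frac M2\cdot\frac\eta{4M}-2\cdot\frac\eta{32}\Big)=(h/2)^s\frac\eta{16}.
\]
Since $s/m=1/2$, we have $h^s\eta\ge c\lambda(N)/\sqrt r\ge c\,\kappa(\nu)/\sqrt r$. Lemma~\ref{lem:reduce} completes the proof. \qed

\subsection{Proof of Property~\ref{ppt:metric}}

Fix integers $n_k\ge1$ and $\varepsilon>0$. Partition $\supp a^{(k)}$ into at most $n_k$ cells of diameter at most $2e_{n_k}(\supp a^{(k)})+\varepsilon$. Let $\mathcal Q$ be the polytope of probability tensors whose $k$-th marginal gives every cell the same mass as $a^{(k)}$, for each $k$. It contains $\bs T^\star$.

For $\hat\pi\in\mathcal Q$, draw $X\sim\hat\pi$. Then draw each $Y_k$ independently from $a^{(k)}$ conditioned on the cell of $X_k$. The law of $Y$ belongs to $\Pi(\mathbf a)$, and
\[
\bbE\,\bs C(Y)\le\hat\pi(\bs C)+L\sum_k\big(2e_{n_k}(\supp a^{(k)})+\varepsilon\big).
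\]
With $n_k=r_k$ and $\hat\pi=\bs T^\star$, this law is a Tucker tensor with ranks $\mathbf r$. With $n_k=\lceil r/d\rceil$, take a vertex $\hat\pi$ of $\mathcal Q$ that minimizes the cost. Then $\hat\pi(\bs C)\le\MOT$. The polytope has at most $1+d(\lceil r/d\rceil-1)\le r$ independent equality constraints, so $\hat\pi$ has at most $r$ atoms. The law of $Y$ therefore has nonnegative CP rank at most $r$. In both cases, let $\varepsilon\to0$. \qed

\subsection{Proof of Property~\ref{ppt:pair}}

Let $X\sim\bs T^\star$ and $\bar X=d^{-1}\sum_kX_k$. Split $[0,1]^m$ into cubes of side $1/\lfloor r^{1/m}\rfloor\le2r^{-1/m}$, and let $Z$ be the center of the cube containing $\bar X$. Then $Z$ takes at most $r$ values and $|\bar X-Z|^2\le m\,r^{-2/m}$. Taking expectations in the identity
\[
d\sum_k|X_k-Z|^2=\bs C(X)+d^2|\bar X-Z|^2
\]
gives the upper bound, with $g$ the law of $Z$. For the lower bound, take the grid marginals of Appendix~\ref{app:tucker}. Then $\MOT=0$, and \eqref{eq:grid} with $s=2$ applies to each of the $d(d-1)/2$ pairs. \qed

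\end{document}
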